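# Maximum Consensus by Removal at the First Flip

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence-based methods for maximum consensus (MaxCon) delete data points one at a time, guided by the Bernoulli($q$) influences of the feasibility function. Their existing theory compares influences within one fixed data set. This paper asks how many points the whole process loses on arbitrary data, for quasiconvex residuals with $p$ parameters. The answer depends strongly on how the influences are used.

Suppose that we test random bit flips and delete the first point seen to change feasibility. If the optimum discards $n_o$ points, this rule discards $n_o+O_{p,q}(\log^3 n_o)$ in expectation, for every $q\in(0,1)$. Computing the influences exactly and deleting the point of largest influence is worse. Its worst-case ratio lies between $\rho(p-1)$ and $\rho(p+1)$, where $\rho(d)=\log(1+\lambda)/\log(1+\lambda/d)$ and $\lambda=q/(1-q)$. Restricting that choice to a minimax basis, as the published algorithms do, raises the ratio to $q^{-p+O_q(\sqrt p)}$.

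## 1. Introduction

Measurements used to fit a geometric model usually contain outliers, and MaxCon deals with them by keeping as many measurements as one model can explain. Let $\mathcal X$ index finitely many data points, with residuals $r_i(\theta)$ that are quasiconvex on a non-empty convex set $\Omega\subseteq\mathbb R^p$. Given $\varepsilon>0$, a set $S\subseteq\mathcal X$ is *feasible* if some $\theta\in\Omega$ has $r_i(\theta)\le\varepsilon$ for all $i\in S$. For $X\subseteq \mathcal X$ put

$$\mathrm{opt}(X)=\min\{|V| : V\subseteq X,\ X\setminus V\text{ is feasible}\}.$$

MaxCon asks for a feasible set that omits only $n_o=\mathrm{opt}(\mathcal X)$ points.

RANSAC [4] is fast but does not guarantee an optimal solution. The problem is NP-hard [5], and exact methods [6, 7] become expensive as $p$ and $n_o$ grow. A simple alternative is to solve the minimax problem $\min_\theta\max_i r_i(\theta)$ repeatedly and delete an entire basis each time [8]. This discards at most $(p+1)n_o$ points. Doan et al. [9] treat MaxCon as a hypergraph vertex cover problem and obtain error bounds that are computed separately for each instance.

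### 1.1. Influence and outlier removal

Let $f(S)=0$ if $S$ is feasible and $f(S)=1$ otherwise. Suter et al. [3] and Tennakoon et al. [2] proposed the influences of this monotone Boolean function as outlier scores, an idea also used in quantum robust fitting [10]. The algorithm of [2] finds a minimax basis, deletes its most influential member, and repeats until the remaining set is feasible. A final *local expansion* reinserts points for as long as feasibility allows.

Zhang et al. [1] developed this approach for weighted measures. They derived formulae for the Bernoulli($q$) influences in terms of the sizes and overlaps of the structures in the data, and used them to compare inliers with outliers. These results concern a single round. To our knowledge, no bound is known for the output of the iteration on general data.

### 1.2. Motivation of this paper

In [1, Sec. 3.3], Zhang et al. mention a shortcut: delete a point as soon as one sample shows it changing feasibility. Under their Hamming sampling and with one ideal structure, only outliers can be caught in this way. They set the idea aside because this property does not survive on real data.

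Individual deletions can certainly be wrong. What matters is whether the errors accumulate, and the same question applies when the influences are known exactly. We answer it for the Bernoulli measure. Our contributions are as follows.

- **Removal at the first flip is asymptotically optimal on all data and for every bias $q$** (Theorem 3.1). The same holds for deletion with probability proportional to any fixed power $s\ge1$ of the influence.
- **Removal of the most influential point is not optimal** for any $p\ge2$ and any $q$. We determine its worst-case ratio to within a factor $(p+1)/(p-1)$ (Theorem 3.2).
- **The basis restriction of [1, 2] costs an exponential factor** in the worst case. The exponential rate in $p$ is exactly $1/q$ (Theorem 3.3).

These are results about solution quality. They do not give a polynomial-time solver, and we discuss the sampling cost in Section 3.1.

The proofs use several known ideas. The geometric input is Wegner's theorem [11, 12]. The identity in Theorem 2.3(a) is a conditional form of the sampling lemma of Gärtner and Welzl [13], and the count behind part (b) follows Clarkson and Shor [14] and Matoušek [7]. Fixing variables according to their marginals is known as decimation [17], although here a variable can only be fixed to zero. Tracking marginals through covariances is standard for localisation schemes [15], and Lyapunov functions are a standard tool for reinforced processes [16].

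### 1.3. Notation

(1) The bias $q\in(0,1)$ is fixed, $\lambda=q/(1-q)$, and $\Lambda=1+\lambda=1/(1-q)$. (2) $g(x)=\log(1+\lambda x)/\log\Lambda$. This function is concave, with $x\le g(x)\le1$ on $[0,1]$. (3) $\rho(d)=1/g(1/d)$. (4) $\mu_q$ is the law of a subset of the current set $X$ that contains each point independently with probability $q$. (5) $\mathbf 1_S$ is the indicator vector of $S$, and $\mathbf 1$ is the all-ones vector. (6) $c$ and $C$ are positive constants that depend only on $p$, $q$ and the exponent $s$ below. They may change from line to line.

## 2. Weighted Influences and Removal Rules

This section defines the rules and describes the influences of an arbitrary data set. All proofs are in Appendix A.

### 2.1. Three removal rules

For $i\in X$, the weighted influence of [1] is

$$\mathrm{Inf}_i(X)=\mathbb P_{S\sim\mu_q}\big[f(S\setminus\{i\})\ne f(S\cup\{i\})\big].$$

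Each rule starts with $X=\mathcal X$ and deletes one point per step until $X$ is feasible.

- The **power rule** with exponent $s\in[1,\infty)$ deletes $i$ with probability proportional to $\mathrm{Inf}_i(X)^s$.
- The **maximum rule** deletes a point of largest influence in $X$. This is the variant MBF-MaxCon-nB of [2], with exact influences.
- The **basis rule** deletes a point of largest influence in a basis of $X$. This is Algorithm 1 of [1], with exact influences.

A *basis* is an inclusion-minimal subset with the same minimax value $t$ as $X$. For this rule we assume that the minima are attained. A basis is infeasible, and Helly's theorem applied to the sets $\{r_i<t\}$ shows that it has at most $p+1$ points.

The case $s=1$ is the **first-flip rule**, and it needs no influence estimates. Draw a uniform $i\in X$ and an independent $S\sim\mu_q$, repeat until flipping $i$ in $S$ changes $f$, and delete that $i$.

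The *loss* of a run is the number of points missing from its output. The *asymptotic ratio* of a rule in dimension $p$ is

$$R=\limsup_{k\to\infty}\ \frac1k\,\sup\{\mathbb E[\text{loss}] : \mathrm{opt}(\mathcal X)\le k\}.$$

Our upper bounds hold without local expansion, and our lower bounds hold with it. Ties may be broken in any way.

### 2.2. Influences of arbitrary data

Let $F(X)$ be the $\mu_q$-probability of feasibility, and let $\nu$ be $\mu_q$ conditioned on feasibility. A feasible set $S$ *blocks* $i$ if $S\cup\{i\}$ is infeasible. Define

$$\pi_i=\mathbb P_{S\sim\nu}[S\text{ blocks }i],\qquad \Phi(X)=\frac{\log F(X)}{\log(1-q)}.$$

The quantity $\Phi$ is a smoothed outlier count. It is non-negative and vanishes exactly when $X$ is feasible.

**Lemma 2.1.** *For every $i\in X$,*

$$\mathrm{Inf}_i(X)=\Lambda F(X)\,\pi_i,\qquad \mathbb P_\nu[i\in S]=q(1-\pi_i),\qquad \Phi(X\setminus\{i\})=\Phi(X)-g(\pi_i).$$

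Thus every rule may use $\pi_i$ in place of the influence, and deleting $i$ makes progress $g(\pi_i)$. The next lemma guarantees some progress inside every basis.

**Lemma 2.2.** *Every infeasible $B\subseteq X$ with $|B|\le p+1$ contains a point $i$ with $1+\lambda\pi_i\ge 1/(1-q^{p+1})$.*

Convexity gives much more. Up to a bounded correction, $\pi$ is the mean of a random outlier set of nearly optimal size.

**Theorem 2.3.** *There are random disjoint sets $B,V\subseteq X$, with $|B|\le p$ and $X\setminus V$ feasible, such that the following hold for $z=\mathbf 1_V-\mathbf 1_B/\lambda$ and $k=\mathrm{opt}(X)$.*

*(a) $\mathbb Ez=\pi$. Moreover,*

$$K:=\frac{\mathrm{Cov}_\nu(\mathbf 1_S)}{q(1-q)}=\lambda\,\mathrm{Cov}(z)+\Delta,$$

*where $\Delta$ is diagonal and $0\le\Delta_{ii}\le1-\pi_i$.*

*(b) $\mathbb E(\mathbf 1^\top z-k)^2\le C\log^2(k+2)$, and $k-C\log(k+2)\le\Phi(X)\le k$.*

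*(c) For every $\delta>0$, at least $k-p/(\lambda\delta)$ points have $\pi_i\ge\frac1{p+1}-\delta$.*

## 3. Analysis of the Removal Rules

No assumption is made on the number of structures, their overlaps or the fraction of outliers. All the lower bounds use linear residuals $|a_i^\top\theta-y_i|$ on a polytope $\Omega$.

### 3.1. Removal at the first flip

**Theorem 3.1 (Power Rules).** *For all $p\ge1$, $q\in(0,1)$ and $s\in[1,\infty)$, the power rule satisfies*

$$\mathbb E[\mathrm{loss}]\le n_o+C\log^3(n_o+2)$$

*on every data set. In particular, its asymptotic ratio is $1$. There are data sets with arbitrarily large $n_o$ on which $\mathbb E[\mathrm{loss}]\ge n_o+c\log n_o$.*

The bound does not depend on $|\mathcal X|$. Since the loss is never below $n_o$, Markov's inequality also bounds it by $n_o+C\delta^{-1}\log^3(n_o+2)$ with probability at least $1-\delta$.

The idea of the proof is that wasted steps limit themselves. A step wastes $1-g(\pi_i)$ on the deleted point, so the expected waste is large only when competing structures disagree about many points. Each random deletion then favours some of those structures, and later deletions reinforce the advantage. Three potential functions together show that the total waste is polylogarithmic.

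One first-flip step takes $|X|/\sum_i\mathrm{Inf}_i(X)$ trials on average. By Section 2.2, this is $\Lambda^{\mathrm{opt}(X)}$ up to polynomial factors. An estimator that counts flips for all the points of $X$ needs the same order of trials before it records any flip.

### 3.2. Removal of the most influential point

**Theorem 3.2 (Maximum Rule).** *For all $p\ge2$ and $q\in(0,1)$,*

$$\rho(p-1)\le R_{\max}\le\rho(p+1)<p+1 .$$

*In addition, $R_{\max}\ge\log\Lambda/\log(\Lambda-q+q/p)>1$.*

For example, $p=8$ and $q=0.3$ give $6.0\le R_{\max}\le7.7$. The second lower bound covers $p=2$, and it tends to $p$ as $q\to0$.

The maximum rule is the limit of the power rules as $s\to\infty$, so the ratio jumps at that limit. Our example presents a long sequence of inliers, each of which in turn becomes slightly more influential than every outlier. The maximum rule deletes them all. A power rule seldom picks one, because many outliers have comparable influence.

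### 3.3. Removal within a basis

**Theorem 3.3 (Basis Rule).** *On every data set, the basis rule has*

$$\mathrm{loss}\le\frac{\log(1-q)}{\log(1-q^{p+1})}\,n_o\le\frac{q^{-p}}{1-q}\,n_o .$$

*Conversely, for fixed $q$ and $p\to\infty$, we have $R_{\mathrm{basis}}\ge q^{-p+O_q(\sqrt p)}$. For fixed $p\ge6$ and all sufficiently small $q$, we have $R_{\mathrm{basis}}\ge q^{-(p-5)/2}/3$.*

Hence $R_{\mathrm{basis}}^{1/p}\to1/q$. Deleting only the most influential member of each basis can therefore be exponentially worse than deleting the entire basis. The ablation in [2] found the basis restriction helpful on synthetic data, and the theorem shows that this does not extend to the worst case.

## 4. Conclusion

At any fixed bias, Bernoulli influences carry enough information to solve MaxCon up to a polylogarithmic number of points. Sampling in proportion to them achieves this. Maximising them does not, even when they are known exactly.

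The analysis has limitations. It is asymptotic in $n_o$ for fixed $p$ and $q$, the constant in Theorem 3.1 may be exponential in $p$, and no experiments were run. The Hamming measures of [1] remain open, as does the regime of bounded $qn_o$, where sampling is cheap. We have also not determined the exact value of $R_{\max}$ or the best power of the logarithm in Theorem 3.1.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.1

Let $S\sim\mu_q$. The event defining $\mathrm{Inf}_i$ is independent of whether $i\in S$. The set $S$ is feasible and blocks $i$ exactly when that event holds and $i\notin S$. Hence $F\pi_i=(1-q)\mathrm{Inf}_i$.

Next,

$$\mathbb P[S\text{ feasible},\,i\in S]=q\,\mathbb P[S\cup\{i\}\text{ feasible}]=qF(1-\pi_i).$$

This is the second identity, and it gives

$$\mathbb P_\nu[i\notin S]=(1-q)(1+\lambda\pi_i).\tag{1}$$

The left side of (1) also equals $(1-q)F(X\setminus\{i\})/F(X)$. Taking logarithms gives the third identity. ∎

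### A.2. Proof of Lemma 2.2

Let $d=|B|$, and condition $S\sim\nu$ on $S\setminus B$. Then $S\cap B$ is a Bernoulli($q$) subset of $B$, conditioned to lie in a down-closed family that excludes $B$.

The fraction of $j$-subsets that belong to a down-closed family is non-increasing in $j$. Reweighting a distribution by a non-increasing function cannot raise its mean. So $\mathbb E|S\cap B|$ is at most the mean size of a Bernoulli($q$) subset conditioned only to differ from $B$, which is $d(q-q^d)/(1-q^d)$.

Therefore some $i\in B$ has $\mathbb P_\nu[i\notin S]\ge(1-q)/(1-q^d)$. Now apply (1) and $d\le p+1$. ∎

### A.3. Proof of Theorem 2.3

The feasible subsets of $X$ form the nerve of the convex sets $\{\theta\in\Omega:r_i(\theta)\le\varepsilon\}$. Wegner's theorem ([11]; see [12, Sec. 2]) says that such a complex can be emptied by repeating the following operation: choose a face $B$ with $|B|\le p$ that lies in a unique maximal face $I$, and delete all faces containing $B$.

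Consequently, the feasible sets are partitioned into intervals $\{S:B\subseteq S\subseteq I\}$, with $|B|\le p$ and $I$ feasible. Draw $S\sim\nu$, take the interval containing it, and put $V=X\setminus I$.

**(a)** Given $(B,V)$, the set $S$ contains $B$, avoids $V$, and contains each other point independently with probability $q$. Hence $\mathbb E[\mathbf 1_S\mid B,V]=q(\mathbf 1-z)$, and Lemma 2.1 gives $\mathbb Ez=\pi$. The law of total covariance gives the formula for $K$, with

$$\Delta_{ii}=\mathbb P[i\notin B\cup V]\le1-\mathbb P[i\in V]\le1-\pi_i.$$

**(b)** The intervals are disjoint, so $\sum x^{|B|}(1-x)^{|V|}\le1$ for every bias $x\in(0,1)$, where the sum runs over the intervals. Taking $x=1/(j+2)$ shows that at most $e(j+2)^p$ intervals have $|V|=j$.

Every interval has $|V|\ge k$. The total $\mu_q$-measure of those with $|V|=k+j$ is therefore at most

$$e(k+2)^p(j+1)^p(1-q)^{k+j}.$$

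Also $F\ge(1-q)^k$, since a sample that avoids an optimal outlier set is feasible. Summing over $j$ gives

$$(1-q)^k\le F\le C(k+2)^p(1-q)^k,$$

which proves the bounds on $\Phi$.

For $j\ge2p\log(k+2)/\log\Lambda$, the same estimates give $\mathbb P[|V|=k+j]\le e(j+1)^p(1-q)^{j/2}$. Thus $\mathbb E(|V|-k)^2\le C\log^2(k+2)$. Finally, $\mathbf 1^\top z$ differs from $|V|$ by at most $p/\lambda$.

**(c)** Put $v_i=\mathbb P[i\in V]$. A minimal infeasible set has at most $p+1$ points by Helly's theorem, and it always meets $V$. It therefore contains a point with $v_i\ge1/(p+1)$. Deleting all such points leaves a feasible set, so there are at least $k$ of them.

The differences $v_i-\pi_i=\mathbb P[i\in B]/\lambda$ are non-negative and sum to at most $p/\lambda$. So at most $p/(\lambda\delta)$ of them exceed $\delta$. ∎

### A.4. Proof of Theorem 3.1

Assume $n_o\ge1$ and put $\ell=\log(n_o+2)\ge1$. Every $X\subseteq\mathcal X$ has $\mathrm{opt}(X)\le n_o$. For a function $G$ of the current set, and for infeasible $X$, write

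$$\mathcal LG=\sum_{i\in X}\pi_i^s\,\big(G(X\setminus\{i\})-G(X)\big).$$

The expected change of $G$ in one step is $\mathcal LG/\sum_i\pi_i^s$. The denominator is positive by Lemma 2.2. Define

$$D=\sum_i\pi_i,\qquad \Gamma=\sum_i\pi_i(1-\pi_i).$$

Theorem 2.3(a) and (b) give

$$|D-\mathrm{opt}(X)|\le C\ell,\qquad|D-\Phi|\le C\ell,\qquad\mathrm{Var}(\mathbf 1^\top z)\le C\ell^2.\tag{2}$$

We construct a function $G$ with $|G|\le C\ell^3$ and $\mathcal LG\le-c\Gamma$.

**Step 1: two consequences of convexity.** Let $H=\{i:\pi_i\ge1/(2p+2)\}$. Theorem 2.3(c) gives $|H|\ge\mathrm{opt}(X)-C$. By (2),

$$\sum_{i\notin H}\pi_i=D-\sum_{i\in H}\pi_i\le\sum_{i\in H}(1-\pi_i)+C\ell .$$

It follows that

$$\Gamma\le2\sum_{i\in H}(1-\pi_i)+C\ell\le C\sum_i\pi_i^{s+1}(1-\pi_i)+C\ell.\tag{3}$$

We also have $\sum_i\pi_i^{s+1}\ge c(1+\mathrm{opt}(X))$. This follows from the size of $H$ when $\mathrm{opt}(X)$ exceeds a constant, and from Lemma 2.2 otherwise. Using concavity of the logarithm, $g(x)\ge x$ and $\Phi\le\mathrm{opt}(X)$, we obtain

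$$\mathcal L\log(1+\Phi)\le-\frac{\sum_i\pi_i^sg(\pi_i)}{1+\Phi}\le-c.\tag{4}$$

**Step 2: how the influences move.** Let $\pi^{(i)}\in[0,1]^X$ be the vector $\pi$ for the set $X\setminus\{i\}$, extended by $\pi^{(i)}_i=1$. Deleting $i$ conditions $\nu$ on $i\notin S$. So, for every $j\in X$, including $j=i$,

$$q\big(1-\pi^{(i)}_j\big)=\mathbb P_\nu[j\in S\mid i\notin S]=q(1-\pi_j)-\frac{q(1-q)K_{ij}}{\mathbb P_\nu[i\notin S]}.$$

By (1), this says that $\pi^{(i)}_j-\pi_j=K_{ij}/(1+\lambda\pi_i)$.

Put $u(x)=x^s/(1+\lambda x)$, let $u$ also denote the vector with entries $u_i=u(\pi_i)$, and let $\sigma^2=\mathrm{Var}(u^\top z)$. Then

$$\sum_i\pi_i^s\,(\pi^{(i)}-\pi)=Ku.\tag{5}$$

Theorem 2.3(a), the Cauchy–Schwarz inequality and (2) give

$$\mathbf 1^\top Ku\le C\ell\sigma+\sum_iu_i(1-\pi_i),\qquad u^\top Ku\ge\lambda\sigma^2.\tag{6}$$

**Step 3: the potential $D-\Phi$.** Since $D(X\setminus\{i\})=\mathbf 1^\top\pi^{(i)}-1$, equation (5) gives $\mathcal LD=\mathbf 1^\top Ku-\sum_i\pi_i^s$. With (6) and Lemma 2.1, this yields

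$$\mathcal L(D-\Phi)\le C\ell\sigma-\sum_i\pi_i^s\,\chi(\pi_i),\qquad\chi(x)=\frac{\Lambda x}{1+\lambda x}-g(x).$$

Here $\chi(0)=\chi(1)=0$, and

$$(1+\lambda x)^2\chi'(x)=\Lambda-\frac{\lambda(1+\lambda x)}{\log\Lambda}.$$

The right side is linear in $x$. It is positive at $0$ and negative at $1$, because $q<\log\Lambda<\lambda$. So $\chi$ is positive on $(0,1)$ with simple zeros at both ends, and $\chi(x)\ge c\,x(1-x)$.

By (3), there is a constant $c_1>0$ with $\mathcal L(D-\Phi)\le C\ell\sigma-2c_1\Gamma+C\ell$. The AM–GM inequality bounds the term $C\ell\sigma$ by $c_1(\Gamma+\ell^2)+C\ell^2\sigma^2/(\Gamma+\ell^2)$. Therefore

$$\mathcal L(D-\Phi)\le-c_1\Gamma+C\ell^2+\frac{C\ell^2\sigma^2}{\Gamma+\ell^2}.\tag{7}$$

**Step 4: a potential that absorbs $\sigma$.** Put

$$a=\int_0^1u(t)\,dt,\qquad\varphi(x)=ax-\int_0^xu(t)\,dt,\qquad\Psi=\sum_i\varphi(\pi_i).$$

The function $u$ is strictly increasing. So $\varphi$ is concave, with $\varphi(0)=\varphi(1)=0$ and $\varphi'(0)>0>\varphi'(1)$. Hence $c\Gamma\le\Psi\le C\Gamma$.

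Since $\varphi(1)=0$, we have $\Psi(X\setminus\{i\})=\sum_{j\in X}\varphi(\pi_j^{(i)})$. Concavity, (5) and (6) now give

$$\mathcal L\Psi\le(a\mathbf 1-u)^\top Ku\le C\ell\sigma+C\Gamma-\lambda\sigma^2\le C(\Gamma+\ell^2)-\tfrac\lambda2\sigma^2 .$$

Using concavity of the logarithm again,

$$\mathcal L\log(\Psi+\ell^2)\le\frac{\mathcal L\Psi}{\Psi+\ell^2}\le C-\frac{c\,\sigma^2}{\Gamma+\ell^2}.\tag{8}$$

**Step 5: combining the potentials.** Let

$$G=D-\Phi+A_1\ell^2\log(\Psi+\ell^2)+A_2\ell^2\log(1+\Phi).$$

Choose the constant $A_1$ so that (8) absorbs the last term of (7). Then choose $A_2$ so that (4) absorbs the remaining multiples of $\ell^2$. This gives $\mathcal LG\le-c_1\Gamma$. By (2), together with $\Psi\le CD$ and $\Phi\le n_o$, we have $|G|\le C\ell^3$ on all subsets of $\mathcal X$.

Let $X_t$ be the set after $t$ steps, and let $T\le|\mathcal X|$ be the total number of steps. Deleting $i$ increases $t+\Phi(X_t)$ by $1-g(\pi_i)$, and

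$$\sum_i\pi_i^s\big(1-g(\pi_i)\big)\le\Gamma .$$

So $t+\Phi(X_t)+G(X_t)/c_1$, stopped at $T$, is a supermartingale. Since $\Phi(X_T)=0$,

$$\mathbb ET\le\Phi(\mathcal X)+C\ell^3\le n_o+C\ell^3 .$$

**The lower bound.** Use one coordinate of $\theta$, so that each data point specifies an interval. Take $N$ pairwise disjoint intervals, together with $J=\lfloor\log N/(2\log\Lambda)\rfloor$ copies of a further interval disjoint from them. For large $N$ we have $n_o=N$.

If $N'$ single intervals and $J'$ copies remain, each copy has $\pi=\lambda N'/(\lambda N'+\Lambda^{J'})$. Since $\Lambda^{J'}\le\sqrt N$, this is at least $1/2$ while $|X|\ge N^{2/3}$. During that period, a given remaining copy is deleted with probability at least $2^{-s}/|X|$ per step. It survives the period with probability at most $N^{-c}$.

With probability at least $1-JN^{-c}$, all the copies are deleted. The output is then one single interval, which cannot be expanded, and the loss is $N+J-1$. ∎

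### A.5. Proof of Theorem 3.2

**Upper bound.** Fix $0<\delta<1/(p+1)$. While $\Phi>p/(\lambda\delta)$, Theorem 2.3(b) and (c) supply a point with $\pi_i\ge\frac1{p+1}-\delta$. Each step then lowers $\Phi$ by at least $g(\frac1{p+1}-\delta)$.

Afterwards, Lemma 2.2 bounds the number of remaining steps in terms of $p$, $q$ and $\delta$. Since $\Phi(\mathcal X)\le n_o$, letting $\delta\to0$ gives $R_{\max}\le\rho(p+1)$. Strict concavity of $g$ gives $\rho(p+1)<p+1$.

**Encoding inequalities as data.** Here and in A.6, an instance is a finite list of affine inequalities $h_i(\theta)\le0$ on a polytope $\Omega$. Take $r_i=|\varepsilon+\tau h_i|$, with $\tau>0$ so small that $\tau|h_i|\le\varepsilon$ on $\Omega$ for all $i$. These linear residuals have the same feasible sets as the inequalities, and the same minimax bases as the functions $h_i$.

**Construction.** Let $d=p-1\ge2$, and fix $\kappa$ with $1+\lambda/d<\kappa<\Lambda$. We choose a small $\eta>0$, and then large integers $m$, $J$ and $N$, in that order. Let

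$$\theta=(y_1,\dots,y_d,w)\in\Omega=[0,\Lambda^N]^d\times[0,\Lambda^m].$$

Put $\alpha_l=\Lambda^l/(1-ql/m)$ for $0\le l<m$, and $\alpha_m=\Lambda^m$. Then $1=\alpha_0<\dots<\alpha_m$. For each $j\in\{1,\dots,d\}$, include three kinds of constraints:

- *gate $j$:* $J$ copies of $y_j\le0$;
- *chain $j$:* $y_j\le\Lambda^kw$, for $0\le k<N$;
- *tuning $j$:* $w\le\alpha_l+\Lambda^m\sum_{j'\ne j}y_{j'}$, for $0\le l<m$.

Call this collection $U$. The origin satisfies it. Add the *decoys*

$$b_t:\quad\sum_jy_j\ge x_t:=\Lambda^m\kappa^t,\qquad0\le t\le T:=\Big\lfloor\frac{(N-m)\log\Lambda}{\log\kappa}\Big\rfloor .$$

The point $(\Lambda^N,0,\dots,0)$ violates only gate 1 and chain 1. Hence $n_o\le J+N$.

For $S\sim\mu_q$, let $W$ be the maximum of $\sum_jy_j$ over $\Omega$ subject to $S\cap U$. Then $S$ is feasible exactly when $W\ge x_t$ for every $b_t\in S$.

**The distribution of $W$.** Call gate $j$ *open* if $S$ contains none of its copies. This has probability $\gamma=(1-q)^J$. Let $k_j$ and $l_j$ be the least indices of chain $j$ and tuning $j$ present in $S$, with the values $N$ and $m$ when none is present.

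If no gate is open, then $W=0$. If only gate $j$ is open, then

$$W=\min(\Lambda^N,\Lambda^{k_j}\alpha_{l_j}).$$

Indeed, this value is attained with $w=\alpha_{l_j}$, and the other tunings hold there because $y_j\ge1$.

Let $\Lambda^m\le x\le\Lambda^N$, and write $x=\Lambda^n/(1-q\xi)$ with $n$ an integer and $0\le\xi<1$. For $l<m$, the inequality $\Lambda^k\alpha_l\ge x$ means $k\ge n-l$ if $l\ge\xi m$, and $k\ge n-l+1$ otherwise. Since $\mathbb P[l_j=l]=q(1-q)^l$,

$$x\,\mathbb P[\Lambda^{k_j}\alpha_{l_j}\ge x,\ l_j<m]=\frac{q\,(m-q\lceil\xi m\rceil)}{1-q\xi}\in[\,q(m-\lambda),\ qm\,].$$

We have $\mathbb P[\Lambda^{k_j}\ge v]\le1/v$ for all $v>0$, so the case $l_j=m$ adds at most $1$. Thus

$$x\,\mathbb P[W\ge x,\text{ exactly one gate open}]=d\gamma(1-\gamma)^{d-1}\big(qm+O_q(1)\big).$$

In every case, $W\ge x$ requires $\Lambda^{k_j}\ge x/(d\Lambda^m)$ for some $j$. This event is independent of the gates, so

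$$x\,\mathbb P[W\ge x,\text{ at least two gates open}]\le d^4\Lambda^m\gamma^2 .$$

Write $Q_t=\mathbb P[W\ge x_t]$. Taking $m$ and then $J$ large, independently of $N$, we obtain

$$Q_{t'}\ge(1-\eta)\kappa^{t-t'}Q_t\quad(t'\le t),\qquad Q_0\le\eta.\tag{9}$$

We also ensure that the probability of two or more open gates is at most $\eta$, both unconditionally and conditionally on each event $W\ge x_t$.

**The run.** Suppose that $X=U\cup\{b_0,\dots,b_t\}$.

A constraint of $U$ with index $j$ can be blocked only when gate $j$ is open. To see this, note that a feasible $S$ without decoys blocks nothing in $U$. If $S$ contains a decoy and gate $j$ is closed, every solution has $y_j=0$ and $\sum_{j'\ne j}y_{j'}\ge1$. Such a solution satisfies all the constraints with index $j$.

Conditioning on the decoys in $S$ shows that $\nu$ gives probability at most $\eta$ to two or more open gates. By symmetry in $j$,

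$$\pi_i\le1/d+\eta\qquad(i\in U).\tag{10}$$

Now put $\beta=\kappa/\Lambda<1$. Conditioning on the last decoy in $S$ and using (9),

$$
\begin{aligned}
F&=(1-q)^{t+1}+\sum_{t'\le t}q(1-q)^{t-t'}Q_{t'}\\
&\ge(1-\eta)Q_t\left(\frac{\beta^{t+1}}{\kappa\eta}+\frac{q(1-\beta^{t+1})}{1-\beta}\right)\ge\frac{(1-\eta)\,q\,Q_t}{1-\beta},
\end{aligned}
$$

where the last step holds for small $\eta$. Hence

$$\pi_{b_t}=1-\frac{Q_t}{F}\ge1-\frac{1-\beta}{q(1-\eta)}.\tag{11}$$

As $\eta\to0$, the right side tends to $(\kappa-1)/\lambda>1/d$. So it exceeds the bound (10) for small $\eta$.

An earlier decoy $b_{t'}$ has strictly smaller influence than $b_t$ unless $W$ takes no value in $[x_{t'},x_t)$. In that case the two decoys are interchangeable. We may therefore assume that the rule deletes $b_t$.

By induction, all $T+1$ decoys are deleted. None can be reinserted, because $U$ forces $y=0$. Letting $N\to\infty$ gives $R_{\max}\ge\log\Lambda/\log\kappa$, and letting $\kappa\downarrow1+\lambda/d$ gives $R_{\max}\ge\rho(p-1)$. For $p=2$ this bound is trivial, since $\rho(1)=1$.

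**The second lower bound.** Take $d=p\ge2$ and $m=0$, and replace the coordinate $w$ by the constant $1$. For $1\le x\le\Lambda^N$ we have $x\,\mathbb P[\Lambda^{k_j}\ge x]\in[1-q,1]$. The same argument therefore applies, with $(1-\eta)(1-q)$ in place of $1-\eta$ in (9) and (11).

The right side of (11) now tends to $1-(\Lambda-\kappa)/q$. This exceeds $1/p$ whenever $\Lambda-q+q/p<\kappa<\Lambda$. Letting $\kappa$ decrease to $\Lambda-q+q/p$ gives the bound. ∎

### A.6. Proof of Theorem 3.3

**Upper bound.** By Lemmas 2.1 and 2.2, each step lowers $\Phi$ by at least $\log(1-q^{p+1})/\log(1-q)$. Since $\Phi(\mathcal X)\le n_o$, the first inequality follows. The second uses $\log\Lambda\le\lambda$ and $-\log(1-x)\ge x$.

**Construction.** Let $d\ge2$, $k=p-2d\ge1$ and $m\ge2d$ be integers with

$$2m^d<(1-q)^2q^{1-k}.\tag{12}$$

We show that $R_{\mathrm{basis}}\ge m^{d-1}/d$.

Let $P$ be a regular $m$-gon inscribed in the unit circle. Write $\theta=(y,w)$ with $w=(w_1,\dots,w_d)$, and take

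$$\Omega=\Big\{y\in\mathbb R^k:y\ge0,\ \sum_jy_j\le1\Big\}\times P^d .$$

For each of the $m^d$ vertices $v$ of $P^d$, put

$$\psi_v(w)=1+\frac{\langle v,w\rangle-d+1-\cos(2\pi/m)}{4d}.$$

This function takes values in $[\frac12,\frac32]$ on $P^d$. It exceeds $1$ at $v$, and it is at most $1$ at the origin and at every other vertex. For a large integer $M$, include:

- the $k$ *locks* $y_j\le0$;
- $M$ copies of the *pin* $1-\langle e,w_a\rangle\le0$, for every $a\le d$ and every vertex $e$ of $P$;
- $M$ copies of the *decoy* $\psi_v(w)-\sum_jy_j\le0$, for every vertex $v$ of $P^d$.

A pin forces $w_a=e$. The point with $y=(1,0,\dots,0)$ and $w=0$ violates only the pins and one lock. Hence $n_o\le dmM+1$.

List the $L=m^dM$ decoys in $M$ rounds, each containing one copy for every $v$. Put $\omega=1/(5k+5)$. Multiply the $t$-th decoy by $\omega^t$, and multiply every pin by $\omega^{L+1}$. This scaling does not change feasibility.

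**The basis.** Suppose that exactly the first $t-1$ decoys have been deleted, and that decoy $t$ belongs to $v$. Put

$$\psi_*=\min_{P^d}\psi_v\in[\tfrac12,1],\qquad\xi=\frac{\omega^t\psi_*}{1+k\omega^t}.$$

The locks together with decoy $t$ have minimax value $\xi$. Indeed, if all $y_j<\xi$, then the decoy exceeds $\omega^t(\psi_*-k\xi)=\xi$. The value $\xi$ is attained by taking all $y_j=\xi$ and $w$ a minimiser of $\psi_v$.

Every other remaining function is at most $2\omega^{t+1}<\xi$ throughout $\Omega$. So $X$ also has minimax value $\xi$. If decoy $t$ is omitted, then $y=0$ gives a smaller value. If lock $j$ is omitted, a smaller value is obtained with $y$ the $j$-th unit vector and the same $w$. The unique basis therefore consists of the locks and decoy $t$.

**The influences.** A feasible set can block lock $j$ only if it contains all the other locks. Otherwise the value of $y_j$ could be moved to an unlocked coordinate. For any set $A$,

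$$\mu_q[A\subseteq S,\ S\text{ feasible}]=q^{|A|}\mu_q[S\cup A\text{ feasible}]\le q^{|A|}F.$$

So each lock has $\pi\le q^{k-1}$.

Suppose that $n\le M$ decoys of $v$ remain. By the order of the list, every vertex has at least $n-1$ remaining decoys. Put $\gamma=(1-q)^M$ and $\beta=(1-\gamma)\gamma^{m-1}$. Thus $\beta$ is the probability that, in a given plane, $S$ contains pins for a given vertex and for no other.

With probability $\beta^d(1-q)^{n+1}$, the sample pins exactly $v$, contains no decoy of $v$, and omits the first lock. Such a sample is feasible and blocks decoy $t$.

Conversely, a feasible sample pins at most one vertex in each plane. If it pins a vertex in every plane, it must omit all the decoys of the resulting vertex of $P^d$. Hence

$$F\le(m\beta)^d(1-q)^{n-1}+\big[(m\beta+\gamma^m)^d-(m\beta)^d\big].$$

Since $\gamma^m/(m\beta)\le\gamma/(2d(1-\gamma))$, the bracket is at most $\gamma(m\beta)^d$ once $\gamma\le1/4$. As $\gamma\le(1-q)^{n-1}$, we get $F\le2(m\beta)^d(1-q)^{n-1}$. By (12), decoy $t$ has

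$$\pi\ge\frac{(1-q)^2}{2m^d}>q^{k-1}.$$

So the rule deletes decoy $t$, and by induction it deletes all $L$ decoys.

After that, the locks have influence zero, and Lemma 2.2 shows that they are never deleted. The locks together conflict with every decoy, so local expansion restores no decoy. Letting $M\to\infty$ gives $R_{\mathrm{basis}}\ge m^{d-1}/d$.

**Choice of parameters.** Let $m$ be the largest integer satisfying (12).

For fixed $q$, take $d=\lceil\sqrt p\,\rceil$. Then $\log m=(p/d)\log(1/q)+O_q(1)$. So $m\ge2d$ for large $p$, and

$$\log(m^{d-1}/d)=p\log(1/q)+O_q(\sqrt p).$$

For fixed $p\ge6$, take $d=2$. Then $m\sim q^{-(p-5)/2}/\sqrt2$ as $q\to0$. For small $q$ this gives $m\ge4$ and $m/2\ge q^{-(p-5)/2}/3$. ∎
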